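\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage{algorithm,algorithmic,enumitem}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{A Direct Convergence Proof for Local Search in\\ Polarized Community Discovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Polarized community discovery looks for mutually hostile groups in a signed network, with the option of leaving vertices neutral. Aronsson and Haghir Chehreghani gave a local search method for this task. They derived an $O(1/t)$ convergence rate by first showing that the method coincides with block-coordinate Frank-Wolfe optimization. In this paper, we prove the rate directly, by summing a single inequality. The proof needs no second algorithm, no step size and no formula for the gradient. It covers all real edge weights, all parameter values and every initialization. We also examine the explicit bound $nh_0/t$ stated with the rate, where $h_0$ is the total absolute edge weight. This bound is false in general. We prove it for all large $t$ on any network with an edge and, under the usual parameters, for all $t$ from the neutral initialization. For the random initialization, we give a corrected bound and show that the correction is necessary.
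\end{abstract}

\section{Introduction}

In a signed network, each edge records either agreement or conflict between its endpoints. Clustering such a network means finding groups with agreement inside and conflict across. Two versions of the task are relevant here: (i) \emph{correlation clustering} (CC) \cite{bansal}, where every vertex joins a group, and (ii) \emph{polarized community discovery} (PCD) \cite{bonchi,tzeng}, where vertices may stay neutral. This paper concerns the second.

Aronsson and Haghir Chehreghani \cite{ac} introduced a PCD objective that favors groups of similar size. They optimize it by repeatedly moving a random vertex to its best group. Their main theoretical result \cite[Thm.~3]{ac} is that the smallest \emph{Frank-Wolfe} (FW) \emph{gap} among the first $t$ iterates has expectation $O(1/t)$. The proof goes through a continuous algorithm, block-coordinate FW \cite{bcfw}. It computes the gradient of a relaxation, solves the linear subproblem, shows that the best step size is one, and shows by induction that the iterates stay discrete \cite[Thm.~2]{ac}. It then identifies the two algorithms \cite[Cor.~1]{ac} and sums the progress of the continuous one.

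The closest earlier analysis is that of Thiel et al.\ \cite{thiel} for CC, which \cite{ac} adapts and which also goes through FW. Summing the gains of a bounded objective is the classical potential argument (see, e.g., \cite{ms}), and we retain it. Bounding an FW gap by the tangent inequality is known as well: it appears in \cite[Lemma~2.1]{ys} for a single block, and in \cite[Thm.~4]{maskan} for a randomized block method that optimizes a surrogate function. Our simplification is to apply these two ideas to the local search itself, which makes the equivalence of algorithms unnecessary. None of the cited results is used in our proofs.

We make three contributions.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item We give a proof of the $O(1/t)$ rate that consists of two displayed formulas (Thm.~\ref{thm:main}). Explicit constants follow in Corollary~\ref{cor:constants}.
\item We show that the constant stated in \cite[Thm.~3]{ac} is incorrect in general, already on a path (Prop.~\ref{prop:lower}). The rate is unaffected.
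\item We show that, under the usual parameters, the stated constant is restored up to an exponentially small error after a warm-up period (Prop.~\ref{prop:warm}).
\end{enumerate}
The proof of (i) does not depend on (ii) or (iii).

\section{Problem Formulation}

We first fix notation. We then recall the objective of \cite{ac} and the gap by which convergence is measured.

\medskip\noindent\textbf{Notation.} The objects are $[n]=\{1,\dots,n\}$, and the edge weights form a real symmetric matrix $A$ with zero diagonal. Sums over $i,j$ run over ordered pairs. Let $d_i=\sum_j|A_{i,j}|$ and $h_0=\sum_i d_i$. A \emph{clustering} gives each object a label $\sigma_i\in\{0,\dots,k\}$, where $0$ means neutral, and we write $S_m=\{i:\sigma_i=m\}$. Let $\mathcal D$ be the product of $n$ copies of the simplex with vertices $e_0,\dots,e_k$, the standard basis of $\mathbb R^{k+1}$. We identify a clustering with the point $x\in\mathcal D$ whose $i$th \emph{block} is $x_i=e_{\sigma_i}$. Changing the label of $i$ to $m$ gives the clustering $x^{i\to m}$.

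\subsection{Polarized Community Discovery}

Fix $\alpha,\beta\in\mathbb R$. For $m,p\in[k]$, let $w(m,p)=1$ if $m=p$ and $w(m,p)=-\alpha$ otherwise. Let $w(m,p)=0$ if either label is $0$. The objective \cite[Eq.~3]{ac} is
\begin{equation}\label{eq:F}
F(x)=\sum_{i,j}w(\sigma_i,\sigma_j)A_{i,j}-\beta\sum_{m\in[k]}|S_m|^2,
\end{equation}
and $\OPT$ denotes its maximum over clusterings. The usual parameters are $k\ge2$, $\alpha=1/(k-1)$ and $\beta\ge0$.

\subsection{The Frank-Wolfe Gap}

As in \cite{ac}, the gap refers to the following extension of $F$ to $\mathcal D$:
\begin{equation}\label{eq:f}
f(x)=\sum_{i\ne j}\sum_{m,p\in[k]}x_{im}x_{jp}\big(w(m,p)A_{i,j}-\beta\mathbf 1[m=p]\big)-\beta\sum_i\sum_{m\in[k]}x_{im}.
\end{equation}
We need only two properties of $f$. It equals $F$ on clusterings, because $|S_m|^2=|S_m|(|S_m|-1)+|S_m|$. It is affine in each block, because no monomial uses a block twice.

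\begin{definition}[FW gap]\label{def:gap}
The gap at $x$ is $g(x)=\max_{s\in\mathcal D}(s-x)\cdot\nabla f(x)\ge0$. For iterates $x^{(0)},x^{(1)},\dots$, let $\tilde g_t=\min_{0\le l<t}g(x^{(l)})$.
\end{definition}

The relaxation first displayed in \cite[Eq.~6]{ac} has $x_{im}^2$ in the last sum. That paper replaces it by Eq.~\ref{eq:f} before differentiating (in the proofs of its Thms.~2 and~4), so Definition~\ref{def:gap} is the gap it analyzes. Appendix~\ref{app:quadratic} treats the other version.

\section{Algorithm and Analysis}

In this section, we state the convergence rate of the local search and then examine its constant. Proofs are collected in Appendix~\ref{app:proofs}.

\subsection{Local Search}

Alg.~\ref{alg:ls} is the method of \cite[Alg.~2]{ac}, with any initialization allowed. We call the initialization \emph{uniform} if the labels are independent and uniform on $\{0,\dots,k\}$, and \emph{neutral} if they are all $0$. A run that is stopped at a local maximum is regarded as staying there.

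\begin{algorithm}[h]
\caption{Local search for PCD \cite{ac}}\label{alg:ls}
\begin{algorithmic}[1]
\STATE Start from a fixed or random clustering $x^{(0)}$
\FOR{$l=0,1,2,\dots$}
\STATE Draw $i\in[n]$ uniformly, independently of the past
\STATE Choose any $m\in\{0,\dots,k\}$ that maximizes $F\big((x^{(l)})^{i\to m}\big)$
\STATE Set $x^{(l+1)}=(x^{(l)})^{i\to m}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}

The gap is at most $n$ times the expected gain of the next step, and all the expected gains together cannot exceed $H=\OPT-\E[F(x^{(0)})]$. This gives the main theorem.

\begin{restatable}{theorem}{mainthm}\label{thm:main}
For all $A,\alpha,\beta$, every initialization and every $t\ge1$, Alg.~\ref{alg:ls} satisfies
\[
\E[\tilde g_t]\le\frac1t\sum_{l=0}^{t-1}\E[g(x^{(l)})]\le\frac{nH}{t}.
\]
The same holds if $f$ is replaced by any differentiable function that equals $F$ on clusterings and is convex in each block.
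\end{restatable}

The bound $nH/t$ is also the one reached in \cite{ac} just before the final step of its proof. That step asserts $\OPT-F(x^{(0)})\le h_0$ and concludes
\begin{equation}\label{eq:stated}
\E[\tilde g_t]\le nh_0/t.
\end{equation}
The assertion fails in general, since the size penalty can make $F(x^{(0)})$ of order $-\beta n^2$ however small $h_0$ is. The following corollary gives valid constants.

\begin{restatable}{corollary}{constants}\label{cor:constants}
(a) For all $A,\alpha,\beta$ and every initialization, $H\le(1+|\alpha|)h_0+|\beta|n^2$. Moreover, $t\,\E[\tilde g_t]\to0$, so if $A\ne0$ then Eq.~\ref{eq:stated} holds for all sufficiently large $t$.

(b) If $|\alpha|\le1$, $\beta\ge0$ and $\E[F(x^{(0)})]\ge0$, then Eq.~\ref{eq:stated} holds for all $t\ge1$. The last condition holds for the neutral initialization.

(c) For the usual parameters, the uniform initialization and all $t\ge1$,
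\[
\E[\tilde g_t]\le\frac{n(h_0+B)}{t},\qquad\text{where } B=\frac{\beta kn(n+k)}{(k+1)^2}.
\]
\end{restatable}

\subsection{Impact of $\beta$ on the Constant}

The term $B$ in part (c) cannot be dropped. An object that has not yet been drawn keeps its initial label, and on a sparse network such objects keep the gap large.

\begin{restatable}{proposition}{lowerbound}\label{prop:lower}
Let $n\ge2$, $|\alpha|\le1$ and $\beta\ge0$. For the uniform initialization and all $t\ge1$,
\[
\E[\tilde g_t]\ge\frac{\beta kn^2}{(k+1)^2}\Big(1-\frac1n\Big)^{2t-2}-2h_0.
\]
\end{restatable}

For $t=n\ge k$, the right side is at least $B/(2e^2)-2h_0$, because $(1-1/n)^{n-1}\ge1/e$. Thus Corollary~\ref{cor:constants}(c) is tight at $t=n$, up to an absolute factor, whenever $B$ is large compared with $h_0$. As a concrete example, take a path with unit weights and $n=1000$, $k=2$, $\alpha=1$, $\beta=0.4$. Eq.~\ref{eq:stated} would give $\E[\tilde g_n]\le1998$, while Prop.~\ref{prop:lower} gives $\E[\tilde g_n]>8000$.

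The effect is temporary, as the next result shows.

\begin{restatable}{proposition}{warmup}\label{prop:warm}
Let $|\alpha|\le1$ and $\beta\ge0$. For every initialization and all integers $r\ge0$ and $t\ge1$,
\[
\E[\tilde g_{r+t}]\le\frac{n\,(h_0+e^{-r/n}H)}{t}.
\]
\end{restatable}

Some error term has to remain. If $A=0$, $\beta>0$ and $n\ge2$, then $h_0=0$, while Prop.~\ref{prop:lower} gives $\E[\tilde g_t]>0$ for every $t$.

\section{Conclusion}

We proved the $O(1/t)$ rate of local search for PCD without identifying the method with an FW algorithm. The proof uses only that the relaxation agrees with the objective on clusterings and is convex in each block. We also showed that the explicit bound $nh_0/t$ needs an additional term under the uniform initialization, and that this term decays exponentially during a warm-up period.

\appendix
\section{Proofs}\label{app:proofs}

\mainthm*
\begin{proof}
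A linear function on $\mathcal D$ is maximized by choosing a best vertex in each block, and a convex function lies above its tangents. Hence, at any clustering $x$,
\begin{equation}\label{eq:key}
g(x)=\sum_{i=1}^n\max_{0\le m\le k}(e_m-x_i)\cdot\nabla_if(x)\le\sum_{i=1}^n\max_{0\le m\le k}\big(F(x^{i\to m})-F(x)\big).
\end{equation}
The $i$th term on the right is what Alg.~\ref{alg:ls} gains at $x$ if it draws $i$, which it does with probability $1/n$. Therefore
\[
t\,\E[\tilde g_t]\le\sum_{l<t}\E[g(x^{(l)})]\le n\sum_{l<t}\E\big[F(x^{(l+1)})-F(x^{(l)})\big]=n\,\E\big[F(x^{(t)})-F(x^{(0)})\big]\le nH.\qedhere
\]
\end{proof}

\constants*
\begin{proof}
(a) Any two values of $w$ differ by at most $1+|\alpha|$, and $0\le\sum_{m\in[k]}|S_m|^2\le n^2$. This bounds $H$. By Thm.~\ref{thm:main}, the nonnegative series $\sum_l\E[g(x^{(l)})]$ converges, so
\[
\frac t2\,\E[\tilde g_t]\le\sum_{l=\lfloor t/2\rfloor}^{t-1}\E[g(x^{(l)})]\to0.
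\]

(b) Since $|w|\le1$ and $\beta\ge0$, we have $\OPT\le h_0$, and hence $H\le h_0$. The neutral clustering has $F=0$.

(c) Again $\OPT\le h_0$. For $i\ne j$, the initial labels satisfy $\E[w(\sigma_i,\sigma_j)]=(k-\alpha k(k-1))/(k+1)^2=0$. Each $|S_m|$ is binomial with parameters $n$ and $1/(k+1)$, so $\E[|S_m|^2]=n(n+k)/(k+1)^2$. Thus $\E[F(x^{(0)})]=-B$ and $H\le h_0+B$.
\end{proof}

This completes the proof of the convergence rate and its constants. For the two propositions, let $\delta_i(x)\ge0$ be the $i$th term on the right of Eq.~\ref{eq:key}. The function in Eq.~\ref{eq:f} is affine in each block, so Eq.~\ref{eq:key} is an equality and $g=\sum_i\delta_i$. For a non-neutral object $i$, Eq.~\ref{eq:F} gives
\begin{equation}\label{eq:remove}
\delta_i(x)\ge F(x^{i\to0})-F(x)=\beta\big(2|S_{\sigma_i}|-1\big)-2\sum_jw(\sigma_i,\sigma_j)A_{i,j}.
\end{equation}

\lowerbound*
\begin{proof}
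The right side of Eq.~\ref{eq:remove} is at least $\beta|S_{\sigma_i}|-2d_i$. Suppose that $x$ has $N$ non-neutral objects. Summing over them and using the Cauchy-Schwarz inequality gives
\[
g(x)\ge\beta\sum_{m\in[k]}|S_m|^2-2h_0\ge\frac{\beta N^2}{k}-2h_0.
\]
Let $U$ count the objects that start non-neutral and are not drawn in the first $t-1$ steps. Each of $x^{(0)},\dots,x^{(t-1)}$ has $N\ge U$, so $\tilde g_t\ge\beta U^2/k-2h_0$. The claim follows from $\E[U^2]\ge\E[U]^2$ and $\E[U]=\frac{kn}{k+1}(1-1/n)^{t-1}$.
\end{proof}

\warmup*
\begin{proof}
We follow a standard scheme for best-response dynamics \cite{awerbuch,roughgarden}, in which suboptimality is bounded in terms of the available gains. The inequality we need is that every clustering $x$ satisfies
\begin{equation}\label{eq:subopt}
\OPT-F(x)\le h_0+g(x).
\end{equation}
Let $\phi_i(x)=\sum_jw(\sigma_i,\sigma_j)A_{i,j}-\beta|S_{\sigma_i}|$ if $i$ is non-neutral in $x$, and $\phi_i(x)=0$ otherwise. Then $F=\sum_i\phi_i$. For non-neutral $i$, we have $\phi_i(x)\le d_i-\beta$, and Eq.~\ref{eq:remove} reads $\delta_i(x)\ge-2\phi_i(x)-\beta$. Let $y$ be an optimal clustering. We claim that $\phi_i(y)-\phi_i(x)\le d_i+\delta_i(x)$ for every $i$.
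\begin{itemize}
\item If $i$ is neutral in $x$, the left side is $\phi_i(y)\le d_i$.
\item If $i$ is neutral only in $y$, it is $(\phi_i(x)+\beta)+(-2\phi_i(x)-\beta)\le d_i+\delta_i(x)$.
\item If $i$ is neutral in neither, it is at most $d_i-\beta+(\delta_i(x)+\beta)/2\le d_i+\delta_i(x)$.
\end{itemize}
Summing over $i$ proves Eq.~\ref{eq:subopt}.

Now let $H_l=\OPT-\E[F(x^{(l)})]$. Step $l$ has expected gain $\E[g(x^{(l)})]/n$, which is at least $(H_l-h_0)/n$ by Eq.~\ref{eq:subopt}. Thus $H_{l+1}-h_0\le(1-1/n)(H_l-h_0)$, and so $H_r\le h_0+e^{-r/n}H$. Applying Thm.~\ref{thm:main} to the run that starts at $x^{(r)}$ completes the proof.
\end{proof}

\section{Comparison with the Quadratic Relaxation}\label{app:quadratic}

Let $q$ be the function in Eq.~\ref{eq:f} with $x_{im}^2$ in place of $x_{im}$ in the last sum, as in \cite[Eq.~6]{ac}. It agrees with $f$ on clusterings, but its gradient need not. If $\beta\le0$, then $q$ is convex in each block, and Thm.~\ref{thm:main} applies to its gap as well.

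If $\beta>0$, the gap of $q$ need not tend to zero. Take $n=k=2$, $A_{1,2}=1$, $\alpha=1$ and $\beta=3/5$, and put both objects in $S_1$. The uniform initialization does so with probability $1/9$. This clustering has $F=-2/5$, and changing one label gives $-3/5$ or $-16/5$, so Alg.~\ref{alg:ls} never leaves it. In both blocks, $\nabla_iq=(0,-2/5,-2)$, so the gap of $q$ equals $4/5$ at every step. The convergence theorem must therefore be read with the gap of Definition~\ref{def:gap}.

\end{document}
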